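\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\title{An Elementary Proof of the Equivalence of $f$-Divergence Balls \\ and Density Bands in Robust Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fau\ss{}, Zoubir, and Poor showed that the least favorable distributions of a single sample test between two $f$-divergence balls are least favorable, for all thresholds and sample sizes, for two density bands. A short, self-contained proof is given that uses neither Lagrange multipliers nor the theory of the band model. It rests on one observation: a least favorable density can be flattened towards its nominal density without increasing any $f$-divergence and without decreasing the risk. The proof covers every convex $f$, whereas the original one requires invertible derivatives and positive multipliers. Two examples show that, once these requirements are dropped, the statement has to allow for a choice among several least favorable pairs and for an infinite upper bound.
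\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In robust detection, each hypothesis is described by an \emph{uncertainty set} of distributions, and a test is judged by its largest risk over these sets. The best test in this sense is usually a likelihood ratio test between two \emph{least favorable distributions}. For $\varepsilon$-contamination \cite{Huber1965} and for density bands \cite{Kassam1981,Fauss2016}, one such pair serves all thresholds and all sample sizes. For $f$-divergence balls \cite{Levy2009,Gul2016,Gul2017}, the pair generally depends on the threshold, and its optimality is limited to a single observation.

Fau\ss{}, Zoubir, and Poor \cite{Fauss2018} connected the two situations; see also their survey \cite{Fauss2021}. Their theorem says that the single sample solution for two $f$-divergence balls is a fixed sample size solution for two bands whose bounds are multiples of the nominal densities. Its proof, which appears to be the only one available, has three stages. The Karush--Kuhn--Tucker (KKT) conditions of an infinite-dimensional problem are invoked, they are solved for the densities, and the result is brought into a form to which the characterization of least favorable distributions for bands \cite[Theorem~4]{Fauss2016} applies.

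In this paper, no optimality conditions are solved. Instead, each least favorable density is modified in two explicit ways, both of which leave it least favorable. If the least favorable pair is unique, the modifications therefore change nothing. This places the densities on the edges of two bands, and optimality for these bands can be read off. Uniqueness is implied by the assumptions used in \cite{Fauss2018}, so this argument recovers everything that is proved there. Without uniqueness, the statement as printed in \cite{Fauss2018} is false for some least favorable pairs. One additional step shows that it is always true for a suitable pair, with an infinite upper bound in degenerate cases.

Several ingredients have precedents. The modifications are one-sided variants of the flattest approximation from majorization theory \cite{Horodecki2017}, which minimizes all divergences over a total variation ball simultaneously \cite{Gour2026}. Optimality for the bands is checked via Huber's stochastic dominance inequalities \cite{Huber1965}, and the role of the band edges is familiar from \cite{Kassam1981,Fauss2016}. The contribution here is the use of flattening to obtain the band structure. None of these works is relied upon in the proof.

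Sections~\ref{sec:detection} and~\ref{sec:sets} fix the notions of optimality and the uncertainty models. Section~\ref{sec:main} contains the theorem and its proof, which are compared to the original ones in Section~\ref{sec:discussion}. The two examples are given in Section~\ref{sec:examples}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimax Optimal Detection}
\label{sec:detection}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mu$ be a $\sigma$-finite measure on a measurable space $(\mathcal{X},\mathcal{F})$, and let $\mathcal{M}_\mu$ be the set of distributions that have a $\mu$-density. Distributions are written in upper case and their densities in lower case. Relations between functions, and uniqueness, are understood up to $\mu$-null sets.

A decision rule is a measurable function $\delta\colon\mathcal{X}\to[0,1]$ that gives the probability of deciding for $\mathcal{H}_1$. For a weight $\lambda>0$ and distributions $H_0,H_1$ under the two hypotheses, its risk is\footnote{In the objective displayed in \cite{Fauss2018}, $\delta$ and $1-\delta$ are interchanged. The form used here matches the error probabilities and the likelihood ratio test defined there.}
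\begin{equation*}
  L_\lambda(\delta;H_0,H_1)=\lambda\,E_{H_0}[\delta]+E_{H_1}[1-\delta].
\end{equation*}
Minimizing the integrand pointwise over $\delta$ gives the smallest risk
\begin{equation}
  \label{eq:risk}
  R(H_0,H_1)=\int\min\{\lambda h_0,h_1\}\dmu=1+\lambda-\int\max\{\lambda h_0,h_1\}\dmu .
\end{equation}
Let $\mathcal{P}_0,\mathcal{P}_1\subset\mathcal{M}_\mu$ be two uncertainty sets. As in the proof in \cite{Fauss2018}, a solution of the minimax problem means a saddle point.

\begin{definition}
  A triplet $(\delta^*,Q_0,Q_1)$ with $Q_i\in\mathcal{P}_i$ is \emph{single sample minimax optimal}, in symbols $(\delta^*,Q_0,Q_1)\in\{\mathcal{P}_0,\mathcal{P}_1\}_\lambda^*$, if
  \begin{equation*}
    L_\lambda(\delta^*;H_0,H_1)\le L_\lambda(\delta^*;Q_0,Q_1)\le L_\lambda(\delta;Q_0,Q_1)
  \end{equation*}
  for all rules $\delta$ and all $H_0\in\mathcal{P}_0$, $H_1\in\mathcal{P}_1$.
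\end{definition}

A pair that maximizes $R$ over $\mathcal{P}_0\times\mathcal{P}_1$ is called \emph{least favorable}. Given a saddle point, every feasible pair satisfies
\begin{equation}
  \label{eq:chain}
  R(H_0,H_1)\le L_\lambda(\delta^*;H_0,H_1)\le L_\lambda(\delta^*;Q_0,Q_1)=R(Q_0,Q_1).
\end{equation}
Hence $(Q_0,Q_1)$ is least favorable. Any other least favorable pair attains equality throughout \eqref{eq:chain}, and so forms a saddle point with the same rule $\delta^*$.

Let $l=q_1/q_0\in[0,\infty]$, with $l=\lambda$ where both densities vanish. The likelihood ratio tests of the pair are
\begin{equation}
  \label{eq:lrt}
  \delta_{t,\kappa}=\kappa\,\mathbf{1}_{\{l\ge t\}}+(1-\kappa)\,\mathbf{1}_{\{l>t\}},\qquad t>0,\quad \kappa\in[0,1].
\end{equation}
The test $\delta_{t,\kappa}$ minimizes $L_t(\,\cdot\,;Q_0,Q_1)$, again pointwise.

\begin{definition}
  \label{def:fixed}
  A pair $(Q_0,Q_1)$, together with its likelihood ratio tests, is \emph{fixed sample size minimax optimal}, in symbols $(Q_0,Q_1)\in\{\mathcal{P}_0,\mathcal{P}_1\}^*$, if $(\delta_{t,\kappa},Q_0,Q_1)\in\{\mathcal{P}_0,\mathcal{P}_1\}_t^*$ for all $t>0$ and $\kappa\in[0,1]$.
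\end{definition}

This spells out \cite[Definition~2]{Fauss2018}, where the symbol $\delta^*$ stands for the test \eqref{eq:lrt}: its threshold necessarily follows the weight, and ties are broken with a constant probability. Any saddle point rule for the weight $\lambda$ agrees with $\delta_{\lambda,\kappa}$ outside the tie set $\{l=\lambda\}$. The name reflects the fact that optimality for all thresholds carries over to any number of independent observations \cite{Huber1965,Fauss2016}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uncertainty Sets}
\label{sec:sets}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $f\colon[0,\infty)\to\mathbb{R}$ be convex, with $f(1)=0$ and the usual convention $f(0)=f(0+)$. The \emph{$f$-divergence ball} of radius $\varepsilon\ge0$ around a nominal distribution $P\in\mathcal{M}_\mu$ is
\begin{equation*}
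  \mathcal{P}_f(P,\varepsilon)=\{H\ll P: D_f(H\Vert P)\le\varepsilon\},
  \qquad
  D_f(H\Vert P)=\int f\Bigl(\frac{h}{p}\Bigr)\,\mathrm{d}P .
\end{equation*}
The condition $H\ll P$ is implicit in \cite{Fauss2018}, where $D_f$ is defined through $\mathrm{d}H/\mathrm{d}P$. The function $f$ need not be differentiable or strictly convex.

The \emph{density bands} of interest are bounded by multiples of a nominal density,
\begin{equation*}
  \mathcal{P}_\text{b}(aP,bP)=\{H\in\mathcal{M}_\mu: ap\le h\le bp\},
  \qquad 0\le a\le1\le b\le\infty .
\end{equation*}
Here $\infty\cdot0=0$, so that for $b=\infty$ the upper bound only requires $H\ll P$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Result}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{theorem*}
  Suppose that
  \begin{equation*}
    (\delta^*,Q_0,Q_1)\in\{\mathcal{P}_{f_0}(P_0,\varepsilon_0)\,,\,\mathcal{P}_{f_1}(P_1,\varepsilon_1)\}_\lambda^* .
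  \end{equation*}
  \begin{enumerate}
    \item[(i)] If $(Q_0,Q_1)$ is the only least favorable pair, there are $0\le a_i\le1\le b_i\le\infty$ such that
    \begin{equation}
      \label{eq:claim}
      (Q_0,Q_1)\in\{\mathcal{P}_\text{\rm b}(a_0P_0,b_0P_0)\,,\,\mathcal{P}_\text{\rm b}(a_1P_1,b_1P_1)\}^* .
    \end{equation}
    \item[(ii)] If there are several least favorable pairs, the same conclusion holds for at least one of them. This pair is single sample minimax optimal with the same rule $\delta^*$.
  \end{enumerate}
  For the pair in \eqref{eq:claim}, $b_i$ can be taken finite whenever $q_i/p_i$ is essentially bounded.
\end{theorem*}

Thus, every ball model that has a single sample solution shares a least favorable pair with a band model. The setting of the proof in \cite{Fauss2018} falls under (i), with finite $b_0,b_1$; this is verified in Section~\ref{sec:discussion}. Steps~1 and~2 below prove (i). Step~3 is needed only for the extension (ii).

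\begin{proof}
\emph{Step 1: Flattening.} For any least favorable pair $(Q_0,Q_1)$, put $s_0=q_1/\lambda$, $s_1=\lambda q_0$, and
\begin{equation}
  \label{eq:flatten}
  u_i=\max\bigl\{a_ip_i\,,\,\min\{q_i,s_i\}\bigr\},
  \qquad
  v_i=\min\bigl\{b_ip_i\,,\,\max\{q_i,s_i\}\bigr\}.
\end{equation}
By dominated convergence, the integrals of these functions are continuous in $a_i\in[0,1]$ and $b_i\in[1,\infty]$. At the left endpoints, $u_i\le q_i$ and $v_i\le p_i$. At the right endpoints, $u_i\ge p_i$ and $v_i\ge q_i$. Hence $a_i$ and $b_i$ can be chosen such that $u_i$ and $v_i$ are probability densities. Both vanish where $p_i$ does.

Let $(h,c)$ be $(u_i,a_i)$ or $(v_i,b_i)$. Then, for every $f$,
\begin{equation}
  \label{eq:closer}
  D_f(H\Vert P_i)\le D_f(Q_i\Vert P_i).
\end{equation}
Indeed, if $c\in\{0,\infty\}$, the densities $h$ and $q_i$ are ordered and hence equal. Otherwise, let $\gamma$ be the slope of a supporting line of $f$ at $c$, so that the convex function $\phi(x)=f(x)-\gamma x$ is smallest at $c$. By \eqref{eq:flatten}, $h/p_i$ lies between $c$ and $q_i/p_i$, and therefore $\phi(h/p_i)\le\phi(q_i/p_i)$. Integration with respect to $P_i$ gives \eqref{eq:closer}, since the linear terms cancel.

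Moreover, $\min\{u_i,s_i\}\ge\min\{q_i,s_i\}$ and $\max\{v_i,s_i\}\le\max\{q_i,s_i\}$. By the two expressions in \eqref{eq:risk}, replacing one density $q_i$ by $u_i$ or by $v_i$ does not decrease $R$. The new pair is feasible by \eqref{eq:closer}, so it is again least favorable. In case (i), this forces
\begin{equation}
  \label{eq:fixed}
  q_i=u_i=v_i,\qquad i=0,1.
\end{equation}

\emph{Step 2: \eqref{eq:fixed} implies \eqref{eq:claim}.} From \eqref{eq:flatten} and \eqref{eq:fixed} it follows that $a_ip_i\le q_i\le b_ip_i$, with $q_i=a_ip_i$ where $q_i>s_i$ and $q_i=b_ip_i$ where $q_i<s_i$. Consequently, all $H_0$ and $H_1$ in the respective bands satisfy
\begin{align*}
  h_0\le q_0 \quad\text{and}\quad h_1\ge q_1 \qquad&\text{on }\{l>\lambda\},\\
  h_0\ge q_0 \quad\text{and}\quad h_1\le q_1 \qquad&\text{on }\{l<\lambda\}.
\end{align*}
Let $A$ be $\{l>t\}$ or $\{l\ge t\}$. Either $A\subset\{l>\lambda\}$ or $\mathcal{X}\setminus A\subset\{l<\lambda\}$. Integrating over $A$ in the first case and over its complement in the second yields
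\begin{equation*}
  H_0(A)\le Q_0(A),\qquad H_1(A)\ge Q_1(A).
\end{equation*}
Thus $(Q_0,Q_1)$ maximizes both error probabilities of every test \eqref{eq:lrt} over the bands. Since $\delta_{t,\kappa}$ minimizes $L_t(\,\cdot\,;Q_0,Q_1)$, \eqref{eq:claim} follows. It remains true for smaller bands that still contain $Q_0$ and $Q_1$, so $b_i$ can be lowered to the $P_i$-essential supremum of $q_i/p_i$. This proves (i) and the last assertion.

\emph{Step 3: Choosing among several pairs.} The pair closest to the nominals in Hellinger distance is selected, as in the usual proof of the projection theorem. Starting from the given pair, put $w_1=\max\{\lambda p_0,\lambda q_0,p_1,q_1\}$ and $w_0=w_1/\lambda$. Let $K$ be the nonempty set of least favorable pairs $h=(h_0,h_1)$ with $h_i\le w_i$. It is convex, since the balls are convex and $R$ is concave. It is closed under almost everywhere convergence, by dominated convergence for the masses and for $R$, and by Fatou's lemma for the divergences. The replacements of Step~1 map $K$ into itself.

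Let $J(h)=\sum_i\int\sqrt{h_ip_i}\dmu\le2$, and let $J^*$ be its supremum over $K$. The second derivative of $\sqrt{x}$ is at most $-\frac14w^{-3/2}$ on $(0,w]$. Comparing $h,h'\in K$ with their midpoint therefore gives
\begin{equation}
  \label{eq:midpoint}
  \frac{1}{32}\sum_{i=0}^1\int_{\{p_i>0\}}(h_i-h_i')^2\,\frac{\sqrt{p_i}}{w_i^{3/2}}\dmu
  \;\le\; J^*-\frac{J(h)+J(h')}{2}.
\end{equation}
A maximizing sequence is thus Cauchy in a weighted $L^2$ norm, and a subsequence converges almost everywhere. The limit lies in $K$ and attains $J^*$ by dominated convergence. By \eqref{eq:midpoint}, it is the only maximizer. By \eqref{eq:closer} with $f(x)=1-\sqrt{x}$, the replacements of Step~1 do not decrease $J$, so they leave this maximizer unchanged. It therefore satisfies \eqref{eq:fixed}, and Step~2 applies. By \eqref{eq:chain}, it forms a saddle point with $\delta^*$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
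\section{Discussion}
\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Steps~1 and~2 replace the proof in \cite{Fauss2018} together with the two results it imports. The multiplier theorem in function spaces, which requires a constraint qualification, gives way to the intermediate value theorem and a supporting line. The band coefficients arise as normalizing constants. The band theorem \cite[Theorem~4]{Fauss2016}, whose proof rests on a separate optimality criterion, an upper bound on the risk, and four cases, gives way to the set inclusions in Step~2. The continuity of densities assumed in \cite{Fauss2018} is not needed. Imposing it does not affect Steps~1 and~2, because each density in \eqref{eq:flatten} then either equals $q_i$ or is built from minima and maxima of continuous functions.

Part (i) covers every case to which the original argument applies. In the present notation, with $e_0=\lambda\delta^*$ and $e_1=1-\delta^*$, that argument starts from the stationarity conditions
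\begin{equation*}
  e_i+\eta_i=\nu_i\,f_i'(q_i/p_i),
\end{equation*}
then divides by the multiplier $\nu_i$ and inverts $f_i'$; see \cite[(8)--(12)]{Fauss2018}. The inversion requires $f_i$ to be strictly convex. The division requires $\nu_i>0$, so that $D_{f_i}(Q_i\Vert P_i)=\varepsilon_i$ by complementary slackness. Every feasible $H_i\ne Q_i$ then satisfies
\begin{equation*}
  E_{H_i}[e_i]-E_{Q_i}[e_i]
  =\nu_i\int f_i'\Bigl(\frac{q_i}{p_i}\Bigr)\frac{h_i-q_i}{p_i}\,\mathrm{d}P_i
  <\nu_i\bigl(D_{f_i}(H_i\Vert P_i)-\varepsilon_i\bigr)\le0 .
\end{equation*}
By \eqref{eq:chain}, the least favorable pair is unique. The ratios $q_i/p_i$ are bounded by the scalars in \cite[(15), (16)]{Fauss2018}, so (i) yields finite bands for the given pair.

There is also a condition for uniqueness that does not mention multipliers. It suffices that $f_0,f_1$ are strictly convex, that $P_0,P_1$ have the same null sets, and that the minimax risk is below $\min\{1,\lambda\}$, the smallest risk attainable without an observation. To see this, suppose that two least favorable pairs differ under $\mathcal{H}_0$; the other case is symmetric. Their midpoint $(H_0,H_1)$ is least favorable and satisfies $D_{f_0}(H_0\Vert P_0)<\varepsilon_0$. Since $R<1$, the set $B=\{h_1>\lambda h_0\}$, on which $\delta^*=1$, has positive probability under $P_1$ and hence under $P_0$. Since $R<\lambda$, it holds that $E_{H_0}[\delta^*]<1$. Mixing a small amount of $P_0(\,\cdot\mid B)$ into $H_0$ then preserves feasibility and increases the risk of $\delta^*$, a contradiction. The coefficient $b_0$ is finite in this situation because $q_0=b_0p_0$ on $\{l>\lambda\}$, a set of positive $P_0$-probability, and likewise for $b_1$. For $\lambda=1$, the condition on the risk just says that the balls are disjoint. In particular, the Gaussian example in \cite[Sec.~6]{Fauss2018} is covered.

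%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The theorem in \cite{Fauss2018} is worded for every saddle point and with finite coefficients. The following examples show that neither feature can be kept in full generality.

First, ``at least one'' in (ii) cannot be replaced by ``all''. Let $\mathcal{X}=\{1,2,3\}$ and $\lambda=1$, and consider total variation balls, $f_i(x)=|x-1|/2$, of radius $0.1$, with
\begin{align*}
  p_0&=(0.8,\,0.1,\,0.1), & p_1&=(0.2,\,0.4,\,0.4),\\
  q_0&=(0.7,\,0.2,\,0.1), & q_1&=(0.3,\,0.4,\,0.3).
\end{align*}
Here $l=(3/7,2,3)$, so $\delta^*=(0,1,1)$ is optimal for $(Q_0,Q_1)$. Both of its error probabilities equal $0.3$, the largest value the balls allow. The triplet is therefore single sample minimax optimal. For the weight $t=5/2$, the only optimal rule for $(Q_0,Q_1)$ is $(0,0,1)$, with type~I error probability $0.1$. However, every band $\mathcal{P}_\text{b}(a_0P_0,b_0P_0)$ that contains $Q_0$ also contains $(0.7,0.1,0.2)$, for which this probability is $0.2$. Hence \eqref{eq:claim} fails for all coefficients. Replacing $q_0$ by $v_0$ and then $q_1$ by $u_1$ gives the pair
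\begin{equation*}
  (0.7,\,0.15,\,0.15),\qquad(0.3,\,0.35,\,0.35),
\end{equation*}
which satisfies \eqref{eq:fixed}, and thus \eqref{eq:claim}, with $a_0=a_1=7/8$ and $b_0=b_1=3/2$.

Second, the value $b_i=\infty$ cannot be excluded. Let $P_0=\mathcal{N}(0,1)$, $P_1=\mathcal{N}(1,1)$, $f_i(x)=x\log x$, $\varepsilon_0=1/4$, $\varepsilon_1=0$, and $\lambda=2$. The second ball consists of $P_1$ alone. Since $D_{f_0}(P_1\Vert P_0)=1/2$, the balls are disjoint, and by convexity the first one contains $Q_0=(P_0+P_1)/2$. As $2q_0\ge p_1$, the rule $\delta^*=0$ forms a saddle point with $(Q_0,P_1)$, and the minimax risk is one. By \eqref{eq:risk}, every least favorable pair then satisfies $2h_0\ge p_1$. Because $p_1/p_0$ is unbounded, no such pair lies in a band model with finite $b_0$.

\begin{thebibliography}{10}

\bibitem{Huber1965}
P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Annals of Mathematical Statistics}, vol.~36, no.~6, pp.~1753--1758, 1965.

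\bibitem{Kassam1981}
S.~A. Kassam, ``Robust hypothesis testing for bounded classes of probability densities,'' \emph{IEEE Transactions on Information Theory}, vol.~27, no.~2, pp.~242--247, 1981.

\bibitem{Fauss2016}
M.~Fau\ss{} and A.~M. Zoubir, ``Old bands, new tracks---Revisiting the band model for robust hypothesis testing,'' \emph{IEEE Transactions on Signal Processing}, vol.~64, no.~22, pp.~5875--5886, 2016.

\bibitem{Levy2009}
B.~C. Levy, ``Robust hypothesis testing with a relative entropy tolerance,'' \emph{IEEE Transactions on Information Theory}, vol.~55, no.~1, pp.~413--421, 2009.

\bibitem{Gul2016}
G.~G\"ul and A.~M. Zoubir, ``Robust hypothesis testing with $\alpha$-divergence,'' \emph{IEEE Transactions on Signal Processing}, vol.~64, no.~18, pp.~4737--4750, 2016.

\bibitem{Gul2017}
G.~G\"ul and A.~M. Zoubir, ``Minimax robust hypothesis testing,'' \emph{IEEE Transactions on Information Theory}, vol.~63, no.~9, pp.~5572--5587, 2017.

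\bibitem{Fauss2018}
M.~Fau\ss{}, A.~M. Zoubir, and H.~V. Poor, ``On the equivalence of $f$-divergence balls and density bands in robust detection,'' arXiv:1804.05632, 2018.

\bibitem{Fauss2021}
M.~Fau\ss{}, A.~M. Zoubir, and H.~V. Poor, ``Minimax robust detection: Classic results and recent advances,'' \emph{IEEE Transactions on Signal Processing}, vol.~69, 2021, arXiv:2105.09836.

\bibitem{Horodecki2017}
M.~Horodecki, J.~Oppenheim, and C.~Sparaciari, ``Approximate majorization,'' arXiv:1706.05264, 2017.

\bibitem{Gour2026}
G.~Gour, ``Optimal universal bounds for quantum divergences,'' arXiv:2603.09885, 2026.

\end{thebibliography}

\end{document}
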